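\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\sos}{\operatorname{SOS\text{-}rank}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\begin{document}

\title{The Sum of Squares Rank of Simple Biquadratic Forms\\ and $K_{s,t}$-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $P_G$ for the sum of $x_i^2y_j^2$ over the edges of a bipartite graph $G=(S,T,E)$. Cui, Qi and Xu proved that $P_G$ has sos rank $|E|$ when $G$ contains no $K_{2,2}$. We ask whether the sos rank remains proportional to $|E|$ when a larger $K_{s,t}$ is forbidden. We show that it is at least $|E|/(t-1)$ if $G$ has no $K_{2,t}$, and at least $|E|/2$ if $G$ has no $K_{3,3}$. Both bounds are sharp. It is at least $|E|/(t^2-5t+13)$ if $G$ has neither $K_{3,t}$ nor $K_{t,3}$. In general, however, the answer is no: for a fixed $t$, there are graphs without $K_{20,t}$ whose forms have sos rank $o(|E|)$. We also prove that every orthonormal representation of a $K_{3,t}$-free graph on $N$ vertices has dimension at least $N/(t+6)$.

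\medskip

\textbf{Keywords.} Biquadratic forms, sos rank, the Zarankiewicz problem, orthonormal representations, anticommuting matrices, the root system $E_8$.

\medskip
\textbf{AMS subject classifications.} 11E25, 05C35, 05C50, 15A63.
\end{abstract}

\section{Introduction}

Let $G=(S,T,E)$ be a bipartite graph with $|S|=m$, $|T|=n$ and $E\neq\emptyset$. Its simple biquadratic form is
\[
P_G(\mathbf{x},\mathbf{y})=\sum_{(i,j)\in E}x_i^2y_j^2 .
\]
The least $r$ for which $P_G$ is a sum of $r$ squares of real bilinear forms is written $\sos(P_G)$. Clearly $\sos(P_G)\le|E|$. We say that $G$ contains $K_{s,t}$ if some $s$ vertices of $S$ have $t$ common neighbours in $T$. The Zarankiewicz number $z(m,n;s,t)$ is the largest value of $|E|$ among graphs without $K_{s,t}$, and $z(m,n)=z(m,n;2,2)$.

In 2026, Cui, Qi and Xu \cite[Theorem 5.1]{CQX26} proved that $\sos(P_G)=|E|$ if $G$ has no $K_{2,2}$. A single $K_{2,2}$ saves two squares, because
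\begin{equation}\label{two}
(x_1^2+x_2^2)(y_1^2+y_2^2)=(x_1y_1+x_2y_2)^2+(x_1y_2-x_2y_1)^2 .
\end{equation}
On larger complete bipartite graphs, the Hurwitz--Radon identities \cite{Sh00} save an arbitrarily large factor. \emph{Are large complete bipartite subgraphs the only way to save a large factor?} The following quantity makes the question precise.

\begin{Def}
For $s,t\ge2$, let $c(s,t)$ be the infimum of $\sos(P_G)/|E|$ over all bipartite graphs $G$ that contain no $K_{s,t}$.
\end{Def}

The theorem of \cite{CQX26} says that $c(2,2)=1$, and the question is whether $c(s,t)$ is always positive. In this paper, we prove the following.
\begin{itemize}
\item $c(2,t)=1/(t-1)$ for all $t\ge 2$, and $c(3,3)=1/2$.
\item If $G$ contains neither $K_{3,t}$ nor $K_{t,3}$, then $\sos(P_G)\ge|E|/(t^2-5t+13)$.
\item $c(s,t)=0$ for all $s\ge20$ and $t>2^{38}$. Thus the answer to the question is no.
\end{itemize}
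The last two items are the main results. We do not determine the least $s$ for which $c(s,t)$ can vanish.

Sections 2 and 3 contain preliminaries and earlier work. Section 4 proves two results on orthonormal representations of graphs. The main theorems are stated and proved in Section 5.

\section{The Gram Matrices of A Simple Biquadratic Form}

A sum of $r$ squares of bilinear forms can be written as $\|\sum_{i,j}x_iy_j\vv_{ij}\|^2$ with $\vv_{ij}\in\R^r$. Comparing coefficients as in \cite{CQX26}, we see that it equals $P_G$ if and only if
\begin{align}
&\|\vv_{ij}\|=1\ \text{ for }(i,j)\in E,\qquad \vv_{ij}=\mathbf 0\ \text{ for }(i,j)\notin E,\label{norm}\\
&\vv_{ij}\cdot\vv_{kl}+\vv_{il}\cdot\vv_{kj}=0\ \text{ for all }(i,j)\ne(k,l)\text{ in }S\times T.\label{skew}
\end{align}

Call two edges $(i,j)$ and $(k,l)$ \textbf{opposite} if $i\ne k$, $j\ne l$ and $(i,l),(k,j)\in E$. By \eqref{norm} and \eqref{skew}, distinct edges that are not opposite have orthogonal vectors. In particular, the vectors of the edges at any one vertex are orthonormal.

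\medskip
\noindent\textbf{Orthonormal Representations.}
An orthonormal representation of a graph $F$ in $\R^r$ assigns a unit vector to each vertex, so that distinct non-adjacent vertices receive orthogonal vectors. Thus $(\vv_e)_{e\in E}$ is an orthonormal representation of the graph $F(G)$ whose vertex set is $E$ and in which opposite edges are adjacent. Its Gram matrix $M=(\vv_e\cdot\vv_f)$ is positive semidefinite (PSD) and has rank at most $r$.

For every nonzero real symmetric matrix $K$, the Cauchy--Schwarz inequality applied to the nonzero eigenvalues gives
\begin{equation}\label{trace}
\rank K\ge(\tr K)^2/\tr (K^2) .
\end{equation}

\section{Existing Bounds}

The largest sos rank of a simple form equals $z(m,n)$ for $(m,n)=(3,3)$ and $(4,3)$ \cite{XCQ26a,XCQ26b}. It was conjectured in \cite{CQX26} that $z(m,n)$ is the largest sos rank of all $m\times n$ sums of squares. This fails for $(m,n)=(4,3)$ \cite{XCQ26b}, and for $m=n$ the true maximum has order $n^2$ \cite{BDZ26}. The augmented and second order Zarankiewicz numbers \cite{QCX26,LQ26} extend the theorem of \cite{CQX26} by adding squares of binomials to a graph without $4$-cycles. Here the form stays simple and the graph acquires $4$-cycles.

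For orthonormal representations of graphs on $N$ vertices, Rosenfeld \cite{Ro91} proved that triangle-free graphs need dimension at least $N/2$. Balla, Letzter and Sudakov \cite[Theorem 10]{BLS20} obtained a sharp linear bound whenever the forbidden graph is connected and becomes a tree on deleting one vertex. This includes $K_{2,t}$ but not $K_{3,3}$. They bound the length of each row of $M$ and apply \eqref{trace}, and we follow this method in parts (a) and (b) of Theorem \ref{main1}. For $K_{3,3}$-free graphs a row of $M$ can be arbitrarily long (take a cone over the $C_4$-free graphs in \cite[Theorem 4]{BLS20}), so Theorem \ref{triples} needs another argument.

In the opposite direction, Alon and Szegedy \cite{AS99} used random tensor products to construct graphs without large cliques that have orthonormal representations of dimension $o(N)$. Balla \cite{Ba23} extended this to graphs without large complete bipartite subgraphs. Proposition \ref{vectors} is a result of Balla's type, proved by the same sampling method, with the explicit value $s=20$.

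\section{Orthonormal Representations and Common Neighbours}

\subsection{A Lower Bound from Triples of Vertices}

\begin{Thm}\label{triples}
Let $F$ be a graph on $N\ge1$ vertices and let $D\ge0$. Suppose that, whenever $g$ and $g'$ are distinct neighbours of a vertex $e$, the vertices $e,g,g'$ have at most $D$ common neighbours. If $F$ has an orthonormal representation in $\R^r$, then $r\ge N/(D+7)$.
\end{Thm}

\begin{proof}
Let $M$ be the Gram matrix of the representation. We rescale $M$ so that all its rows have length one, and then estimate a sum over triangles from both sides.

\emph{Step 1: Scaling.} We use a symmetric form of Sinkhorn's scaling \cite{Si64}. On $(0,\infty)^N$ the function
\[
\frac12\sum_{e,f}M_{ef}^2w_ew_f-\sum_e\log w_e
\]
is at least $\sum_e(\frac12w_e^2-\log w_e)$, so it attains a minimum. At a minimizer, $\sum_fM_{ef}^2w_ew_f=1$ for every $e$. Put
\[
W=\operatorname{diag}(w_e),\qquad K=W^{1/2}MW^{1/2},\qquad H=K-W,\qquad \omega=\frac1N\sum_ew_e .
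\]
Then $K$ is PSD, and $H_{ef}=0$ unless $e$ and $f$ are adjacent. Moreover,
\begin{equation}\label{rows}
\sum_fH_{ef}^2=1-w_e^2\le1\quad\text{for every }e.
\end{equation}
As $\tr K=\omega N$ and $\tr(K^2)=N$, inequality \eqref{trace} gives $r\ge\omega^2N$. It remains to show that $\omega^{-2}\le D+7$.

\emph{Step 2: A lower bound for $\tr(H^3)$.} Let $\mathbf 1_e$ be the coordinate vector of $e$, and let $\vh_e=H\mathbf 1_e$. Then $\vh_e^\top K\mathbf 1_e=1-w_e^2$ and $\mathbf 1_e^\top K\mathbf 1_e=w_e$. The Cauchy--Schwarz inequality for the PSD matrix $K$ gives
\[
\frac{(1-w_e^2)^2}{w_e}\le\vh_e^\top K\vh_e=(H^3)_{ee}+\sum_fw_fH_{ef}^2 .
\]
Sum over $e$. By \eqref{rows}, the last terms add up to $\sum_fw_f(1-w_f^2)$. Using the convexity of $1/w$, we obtain
\begin{equation}\label{low}
\tr(H^3)\ge\sum_e\Bigl(\frac1{w_e}-3w_e+2w_e^3\Bigr)\ge N\Bigl(\frac1\omega-3\omega\Bigr).
\end{equation}

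\emph{Step 3: An upper bound for $\tr(H^3)$.} Let $\sum_{e\sim f}$ denote summation over ordered pairs of adjacent vertices. By Cauchy--Schwarz and \eqref{rows},
\[
\tr(H^3)=\sum_{e\sim f}H_{ef}(H^2)_{ef}\le\sqrt{N\Theta},\qquad\text{where }\ \Theta=\sum_{e\sim f}\bigl((H^2)_{ef}\bigr)^2 .
\]
Expanding the square gives
\[
\Theta=\sum_{g,g'}\Theta_{g,g'},\qquad \Theta_{g,g'}=\sum_{e\sim f}(H_{eg}H_{eg'})(H_{fg}H_{fg'}).
\]
For $g=g'$ we have $\Theta_{g,g}\le(\sum_eH_{eg}^2)^2\le1$. For $g\ne g'$, only common neighbours $e,f$ of $g$ and $g'$ contribute. By hypothesis, these common neighbours induce a subgraph of maximum degree at most $D$. The inequality $ab\le(a^2+b^2)/2$ therefore gives $\Theta_{g,g'}\le D\sum_eH_{eg}^2H_{eg'}^2$. Hence
\[
\Theta\le N+D\sum_e\Bigl(\sum_gH_{eg}^2\Bigr)^2\le(D+1)N .
\]

Together with \eqref{low}, this shows that $\omega^{-1}-3\omega\le\sqrt{D+1}$. If the left side is negative, then $\omega^{-2}<3$. Otherwise, squaring gives $\omega^{-2}-6\le D+1$.
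\end{proof}

\subsection{The Roots of $E_8$}

Let $\Lambda$ be the $E_8$ lattice, whose $240$ roots have squared length $2$. On $\Lambda/2\Lambda\cong\F_2^8$, put $Q(x)=\frac12\,x\cdot x\bmod2$ and $B(x,y)=x\cdot y\bmod2$. We use the following standard facts \cite{CS99}; the same model was used to study orthogonality graphs in \cite{LMMOR12}. The form $B$ is alternating and nondegenerate, and $Q(x+y)=Q(x)+Q(y)+B(x,y)$. Reduction modulo $2\Lambda$ maps the $120$ pairs $\pm\alpha$ of roots bijectively onto
\[
X=\{x\in\F_2^8:Q(x)=1\}.
\]
Two non-proportional roots have inner product $0$ or $\pm1$.

Fix a root $\alpha_x$ in each class $x\in X$. Then $\alpha_x\cdot\alpha_y\ne0$ if and only if $x=y$ or $B(x,y)=1$. For $A\subseteq X$, let
\[
C(A)=\{y\in X:\alpha_x\cdot\alpha_y\neq0\text{ for all }x\in A\}.
\]

\begin{Lem}\label{e8}
Let $\emptyset\ne A\subseteq X$. If $|A|=4$, then $|C(A)|\le14$. If $|A|\le|C(A)|$, then $|A|\,|C(A)|\le64$.
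\end{Lem}

\begin{proof}
We first show that
\begin{equation}\label{nine}
\text{there are no nine elements of $X$ with $B=1$ on every pair.}
\end{equation}
Otherwise some nonempty subset $I$ of the nine has sum zero. Pairing the sum with an element of $I$ shows that $|I|$ is odd. Pairing it with one of the nine outside $I$ would show that $|I|$ is even. So $|I|=9$, and $Q(\sum_{x\in I}x)=9+\binom92=1$ in $\F_2$, a contradiction.

Write $a=|A|$. The set $C(A)$ is the disjoint union of
\[
Z=C(A)\cap A\qquad\text{and}\qquad C_0=\{y\in X:B(x,y)=1\text{ for all }x\in A\}.
\]
If $C_0=\emptyset$, then $|C(A)|\le\min(a,8)$ by \eqref{nine}, and both assertions hold. So assume that there is some $y_0\in C_0$.

Choose a basis $x_1,\dots,x_k\in A$ of the span of $A$. Pairing with $y_0$ shows that each element of $A$ is the sum of an odd number of the $x_i$. Hence $a\le2^{k-1}$, and $C_0$ is cut out of $X$ by the $k$ equations $B(x_i,y)=1$. In particular, $|C_0|\le2^{8-k}$. For $w\in\F_2^k$ put
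\[
q(w)=Q\Bigl(\sum_iw_ix_i\Bigr)+\sum_iw_i=\sum_{i<j}B(x_i,x_j)w_iw_j,
\qquad \beta=2^{-k}\sum_w(-1)^{q(w)} .
\]
Since $\sum_y(-1)^{Q(y)}=136-120=16$, we have $\sum_y(-1)^{Q(y)+B(x,y)}=16(-1)^{Q(x)}$ for every $x\in\F_2^8$. Therefore
\begin{equation}\label{count}
|C_0|=\sum_{y\in\F_2^8}\frac{1-(-1)^{Q(y)}}2\cdot2^{-k}\sum_{w\in\F_2^k}(-1)^{\sum_iw_i(B(x_i,y)+1)}=2^{7-k}-8\beta .
\end{equation}

The quadratic form $q$ vanishes at $0$ and at the coordinate vector of each element of $A$. This gives
\begin{equation}\label{beta}
\beta\ge(a+1)2^{1-k}-1 .
\end{equation}
By the classification of quadratic forms over $\F_2$, a negative $\beta$ equals $-2^{-j}$ with $j\ge1$, and $j=1$ only if the zeros of $q$ form a subspace of codimension two. The zeros of $q$ include a basis, so $\beta\ge-1/4$. We use \eqref{count} with \eqref{beta} for $k\le3$, \eqref{count} with $\beta\ge-1/4$ for $k=4,5$, and $|C_0|\le 2^{8-k}$ for $k\ge6$. The result is
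\[
\begin{array}{c|cccccccc}
k&1&2&3&4&5&6&7&8\\ \hline
|C_0|\le&56&28&16&10&6&4&2&1
\end{array}
\]

\emph{Case $a=k$.} Since $|Z|\le k$, the size of $C(A)$ is at most $57,30,19,14,11,10,9,8$ for $k=1,\dots,8$, where the last value uses \eqref{nine}. Both assertions follow.

\emph{Case $a>k$.} For $x\in Z$, the functional $B(x+y_0,\cdot)$ equals $1$ at $x$ and vanishes on $A\setminus\{x\}$. So no linear dependency in $A$ involves an element of $Z$. Every dependency has an even number of terms, as pairing with $y_0$ shows, and hence at least four. Thus $A\setminus Z$ has rank at least $3$, and $|Z|\le k-3$. There are three possibilities.
\begin{itemize}
\item If $k=3$, then $a=4$ and $Z=\emptyset$. By \eqref{count} and \eqref{beta}, $|C(A)|\le14$.
\item If $k=4$, then \eqref{count} and \eqref{beta} give $|C_0|\le15-a$. So $a|C(A)|\le a(16-a)\le64$.
\item If $k\ge5$, the table gives $|C(A)|\le|C_0|+k-3\le8$.
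\end{itemize}
In the last two we have $a>4$, so both assertions hold in all three.
\end{proof}

\subsection{Many Vectors with Few Common Neighbours}

For unit vectors $\vu_1,\dots,\vu_N$, write $J_p=\{p':\vu_p\cdot\vu_{p'}\ne0\}$. Note that $p\in J_p$.

\begin{Prop}\label{vectors}
For every sufficiently large $k$, there are unit vectors $\vu_1,\dots,\vu_N\in\R^{8^k}$, with $8.1^k/3\le N\le8.1^k$, such that $|J_{p_1}\cap\dots\cap J_{p_{20}}|\le39$ for any $20$ distinct indices.
\end{Prop}

\begin{proof}
Let $R$ be the number of nonempty sets $A\subseteq X$ with $|A|\le|C(A)|$. If such a set has at least four elements, choose a four-element set $A'\subseteq C(A)$. Then $A\subseteq C(A')$, and $|C(A')|\le14$ by Lemma \ref{e8}. Hence
\[
R\le120^3+\binom{120}4 2^{14}<1.35\cdot10^{11}.
\]

Choose $x_1,\dots,x_{20},y_1,\dots,y_{20}$ independently and uniformly from $X$. Let $\delta$ be the probability that $\alpha_{x_i}\cdot\alpha_{y_j}\ne0$ for all $i,j$. In such an outcome, let $A$ be the smaller of the sets $\{x_i\}$ and $\{y_j\}$. The other set lies in $C(A)$, so $|A|\le|C(A)|$. Each $A$ accounts for at most $2(|A||C(A)|)^{20}\le2\cdot64^{20}$ outcomes. Thus $\delta\le2R\cdot64^{20}/120^{40}=2R/225^{20}$. Since $(225/64)^{20}>3.5^{20}>7.6\cdot10^{10}$, we get
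\[
8^{39}\delta\le\frac R4\Bigl(\frac{64}{225}\Bigr)^{20}<\frac12 .
\]
As $(8.1/8)^{39}<e^{39/80}<2$, it follows that $8.1^{39}\delta<1$.

Let $N_0=\lfloor8.1^k\rfloor$. Take $N_0$ independent random unit vectors of the form
\[
2^{-k/2}\,\alpha_{x_1}\otimes\dots\otimes\alpha_{x_k},
\]
with $(x_1,\dots,x_k)$ uniform in $X^k$. Two of them are non-orthogonal exactly when all $k$ pairs of corresponding factors are. Call a sequence of $40$ distinct indices \emph{bad} if each of its first $20$ vectors is non-orthogonal to each of its last $20$. The expected number of bad sequences is at most
\[
N_0^{40}\delta^k\le N_0(8.1^{39}\delta)^k=o(N_0).
\]
For large $k$, fix an outcome with at most $N_0/2$ bad sequences, and delete one index from each. At least $N_0/2$ indices remain. For any $20$ of these, at most $19$ other remaining indices lie in $J_{p_1}\cap\dots\cap J_{p_{20}}$. So the intersection has at most $39$ elements.
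\end{proof}

\section{$K_{s,t}$-Free Graphs and The SOS Rank of $P_G$}

We begin with the lower bounds.

\begin{Thm}\label{main1}
Let $G=(S,T,E)$ be a bipartite graph.
\begin{enumerate}
\item[(a)] If $t\ge2$ and $G$ contains no $K_{2,t}$, then $\sos(P_G)\ge|E|/(t-1)$.
\item[(b)] If $G$ contains no $K_{3,3}$, then $\sos(P_G)\ge|E|/2$.
\item[(c)] If $t\ge3$ and $G$ contains neither $K_{3,t}$ nor $K_{t,3}$, then
\[
\sos(P_G)\ge\frac{|E|}{t^2-5t+13}.
\]
\end{enumerate}
\end{Thm}

\begin{proof}
Let $\vv_{ij}\in\R^r$ satisfy \eqref{norm} and \eqref{skew}. Fix an edge $e=(i,j)$, and let $E'$ be the set of edges opposite to $e$. Put $h_f=\vv_e\cdot\vv_f$ and $\sigma=\sum_{f\in E'}h_f^2$. Row $e$ of the Gram matrix $M$ has squared length $1+\sigma$, and $\tr M=|E|$. By \eqref{trace}, it suffices to prove $\sigma\le t-2$ in (a) and $\sigma\le1$ in (b).

(a) Let $\vu=\sum_{f\in E'}h_f\vv_f$. Then $\sigma=\vv_e\cdot\vu$, so $\sigma^2\le\|\vu\|^2$. For $l,l'\in T$, put
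\[
\vu_{l,l'}=\sum_{k:\ (k,l),(k,l')\in E'}h_{kl}\vv_{kl}.
\]
The set $E'$ consists of all edges between the neighbours of $j$ other than $i$ and the neighbours of $i$ other than $j$. Hence, if $(k,l),(k',l')\in E'$ are equal or opposite, then $(k,l')$ and $(k',l)$ also lie in $E'$. All other pairs in $E'$ have orthogonal vectors. It follows that
\[
\|\vu\|^2=\sum_{l,l'}\vu_{l,l'}\cdot\vu_{l',l}\le\sum_{l,l'}\|\vu_{l,l'}\|^2
=\sum_{(k,l)\in E'}h_{kl}^2\,\bigl|\{l':(k,l')\in E'\}\bigr| .
\]
The last equality holds because the vectors of the edges at $l$ are orthonormal. The vertex $j$ is a common neighbour of $i$ and $k$, and each $l'$ counted here is another one. So there are at most $t-2$ such $l'$. Thus $\sigma^2\le(t-2)\sigma$.

(b) Two opposite edges in $E'$ would span a $K_{3,3}$ together with $e$. So the vectors $\vv_f$ with $f\in E'$ are orthonormal, and $\sigma\le1$ by Bessel's inequality. (This is Rosenfeld's theorem for the triangle-free graph $F(G)$.)

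(c) We verify the hypothesis of Theorem \ref{triples} for $F(G)$ with $D=(t-2)(t-3)$. Let $g=(i_1,j_1)$ and $g'=(i_2,j_2)$ be distinct edges opposite to $e=(i,j)$. The assumption on $G$ is symmetric in $S$ and $T$, so we may assume that $i_1\ne i_2$. Let $(k,l)$ be opposite to each of $e,g,g'$.

The distinct vertices $i,i_1,i_2$ have at most $t-1$ common neighbours, among them $j$ and $l\neq j$. This leaves at most $t-2$ choices for $l$. Given $l$, the distinct vertices $j,j_1,l$ have at most $t-1$ common neighbours, among them the distinct vertices $i,i_1,k$. This leaves at most $t-3$ choices for $k$. Theorem \ref{triples} now gives $r\ge|E|/((t-2)(t-3)+7)$.
\end{proof}

For the upper bounds, we turn an arbitrary family of unit vectors into a representation of a simple form. Tensoring vectors with anticommuting matrices is an idea of Hrube\v{s} \cite{Hr24}, who applied it to complete bipartite graphs. We also split each vertex on one side into cosets. This preserves the identity, and it lets us control the complete bipartite subgraphs.

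\begin{Prop}\label{transfer}
Let $\vu_1,\dots,\vu_N\in\R^d$ be unit vectors. Let $\Gamma_p\subseteq\F_2^N$ be the subspace of vectors of even weight supported in $J_p$. Define $G=(S,T,E)$ by
\[
S=\{(p,U):1\le p\le N,\ U\in\F_2^N/\Gamma_p\},\qquad T=\F_2^N,
\]
where $(p,U)$ is adjacent to $\xi$ if and only if $\xi\in U$. Then
\[
|E|=N2^N\qquad\text{and}\qquad\sos(P_G)\le d\,2^N .
\]
If $b\ge1$ and $|J_{p_1}\cap\dots\cap J_{p_s}|\le b$ for any $s$ distinct indices, then $G$ contains no $K_{s,2^{b-1}+1}$.
\end{Prop}

\begin{proof}
Each $\xi$ lies in exactly one coset of each $\Gamma_p$, so $|E|=N2^N$. Let $\epsilon_1,\dots,\epsilon_N$ be the standard basis of $\F_2^N$, and let $(\ve_\xi)_{\xi\in T}$ be the standard basis of $\R^{T}$. Define matrices $\gamma_p$ by
\[
\gamma_p\ve_\xi=(-1)^{\xi_1+\dots+\xi_{p-1}}\,\ve_{\xi+\epsilon_p}.
\]
They are symmetric, they square to the identity, and distinct ones anticommute. In particular, $\gamma_p\gamma_{p'}$ is skew-symmetric for $p\ne p'$. For $i=(p,U)$ and $\xi\in T$, put
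\[
\vv_{i\xi}=[\xi\in U]\;\vu_p\otimes\gamma_p\ve_\xi\in\R^{d2^N},
\]
where $[\,\cdot\,]$ is $1$ if the statement holds and $0$ otherwise. These vectors satisfy \eqref{norm}.

To check \eqref{skew}, let $k=(p',U')$ and $(i,\xi)\ne(k,\eta)$. We have
\[
\vv_{i\xi}\cdot\vv_{k\eta}=[\xi\in U]\,[\eta\in U']\,(\vu_p\cdot\vu_{p'})\;\ve_\xi^\top\gamma_p\gamma_{p'}\ve_\eta ,
\]
and $\vv_{i\eta}\cdot\vv_{k\xi}$ is the same expression with $\xi$ and $\eta$ exchanged. If $p=p'$, a nonzero value of either expression would force $\xi=\eta$ and $U=U'$, which is excluded. If $p\ne p'$, both vanish unless $\vu_p\cdot\vu_{p'}\ne0$ and $\xi+\eta=\epsilon_p+\epsilon_{p'}$. In that case $\xi+\eta\in\Gamma_p\cap\Gamma_{p'}$, so the exchange leaves both brackets unchanged. It reverses the sign of the last factor. This proves \eqref{skew}, and hence the bound on the sos rank.

Finally, suppose that $s$ distinct vertices $(p_1,U_1),\dots,(p_s,U_s)$ have a common neighbour. Distinct cosets of one subspace are disjoint, so $p_1,\dots,p_s$ are distinct. The common neighbours form a coset of $\Gamma_{p_1}\cap\dots\cap\Gamma_{p_s}$. This subspace consists of the even vectors supported in $J_{p_1}\cap\dots\cap J_{p_s}$, so it has at most $2^{b-1}$ elements.
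\end{proof}

\begin{Thm}\label{main2}
Let $t_0=2^{38}+1$. There are bipartite graphs $G$ with $|E|$ arbitrarily large that contain no $K_{20,t_0}$ and satisfy
\[
\sos(P_G)\le\frac{|E|}{(\log_2|E|)^{1/200}} .
\]
Consequently, $c(s,t)=0$ whenever $s\ge20$ and $t\ge t_0$.
\end{Thm}

\begin{proof}
Apply Proposition \ref{transfer} to the vectors of Proposition \ref{vectors}, with $d=8^k$, $s=20$ and $b=39$. The resulting graph contains no $K_{20,t_0}$, and
\[
\frac{\sos(P_G)}{|E|}\le\frac dN\le3\Bigl(\frac8{8.1}\Bigr)^k,\qquad \log_2|E|\le2N\le2\cdot8.1^k .
\]
Since $8.1^{1/200}<8.1/8$, the stated bound holds for all large $k$.
\end{proof}

These graphs also contain no $K_{t_0,t_0}$. So forbidding both orientations, as in Theorem \ref{main1}(c), does not restore a linear bound in general.

\medskip
\noindent\textbf{Open problem.}
Determine the least $s$ such that $c(s,t)=0$ for some $t$. By Theorems \ref{main1} and \ref{main2}, it lies between $3$ and $20$. The value $3$ is not excluded, because for $t\ge4$ our lower bound needs both $K_{3,t}$ and $K_{t,3}$ to be forbidden.

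\medskip
\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item Parts (a) and (b) of Theorem \ref{main1} are sharp. In Proposition \ref{transfer}, take $d=1$ and $N=t-1$, and exchange the two parts. This gives two disjoint copies of $K_{2^{t-2},\,t-1}$, a graph with no $K_{2,t}$ and with sos rank at most $|E|/(t-1)$. Hence $c(2,t)=1/(t-1)$. Identity \eqref{two} shows that $c(3,3)=1/2$.

\item Suppose that $G$ contains no $K_{3,3}$. Remove edge-disjoint $4$-cycles until none is left, and apply \eqref{two} to each. At most $z(m,n)$ edges remain, so
\[
\tfrac12|E|\le\sos(P_G)\le\tfrac12|E|+\tfrac12z(m,n).
\]
It is known that $z(n,n)=O(n^{3/2})$ \cite{KST54} and $z(n,n;3,3)=(1+o(1))n^{5/3}$ \cite{Br66,Fu96}. The largest sos rank over $n\times n$ graphs without $K_{3,3}$ is therefore $(\frac12+o(1))n^{5/3}$. In particular, $z(m,n)$ is not an upper bound even for simple forms.

\item Let $F$ be any graph on $N$ vertices with no subgraph isomorphic to $K_{3,t}$. Theorem \ref{triples} with $D=t-1$ shows that its orthonormal representations have dimension at least $N/(t+6)$. A disjoint union of $\lceil N/(t+2)\rceil$ cliques of size at most $t+2$ has no $K_{3,t}$ and is represented in dimension $\lceil N/(t+2)\rceil$. So the denominator is within $4$ of the best possible.

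\item The savings in Theorem \ref{main2} are impossible with integer coefficients. In an integer representation each $\vv_e$ is a signed coordinate vector. Any $a$ edges using the same coordinate are pairwise opposite and span a $K_{a,a}$. So at least $|E|/2^{38}$ squares are needed. On the other hand, the roots of $E_8$ can be taken in $(\frac12\mathbb Z)^8$, so for even $k$ our representation is rational. The ratio between the integer and the rational sos rank of simple forms is therefore unbounded.
\end{itemize}

\end{document}
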